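# Efficient estimation of additive components under stable designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a sufficiently regular design, a component of an additive model can be estimated as well as if the other components were known. We study designs without such regularity. Call a design *stable* if additive functions that tend to zero in mean square have components that, up to constants, tend to zero in probability. We estimate $f_1(x)-f_1(x')$ at almost every pair of points. The covariate $X_1\in[0,1]^p$ has a density, $f_1$ has Hölder smoothness above $p/2$, the other components lie in classes with finite entropy integrals, and the error variance is bounded away from zero and infinity.

(i) Every stable design admits the oracle rate. With two components, or with any number under an angle condition, and with a known variance function, the oracle bias is attained with at most $G$ times the oracle variance. Here $G$ is a Green function. For two components it is the expected number of visits of a Gibbs sampler to its starting point. The factor is optimal if the errors are normal, exact ties between covariates follow smooth maps, and the nuisance classes are no smoother than that of $f_1$.

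(ii) With two components there is a dichotomy. If the design is not stable, a one-to-one recoding of the covariates makes the best rate arbitrarily slow.

(iii) If all pairs of covariates have joint densities, identifiability among measurable functions is enough for the full oracle property.

## 1. Introduction

We study the regression model

$$E(Y\mid X)=f_1(X_1)+\cdots+f_d(X_d), \tag{1.1}$$

where $d\ge2$ is fixed and $X_1\in[0,1]^p$ has a density $p_1$. The other covariates may be multivariate, continuous or discrete. The case $d=2$ is the model of Fan, Härdle and Mammen (1998). They showed that optimally weighted marginal integration has the bias of a $p$-dimensional smoother and the asymptotic variance $v(x)/(nh^p)$, where

$$v(x)=\frac{\int K^2}{p_1(x)\,E\{\sigma^{-2}(X)\mid X_1=x\}}. \tag{1.2}$$

Here $K$ is the kernel, $h$ the bandwidth and $\sigma^2(X)=\operatorname{var}(Y\mid X)$. An oracle who knew the other components would obtain the same bias and variance. Their result needs a smooth and locally positive joint density. We ask for which designs the conclusion holds, and what replaces (1.2) when it fails.

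The answer involves two properties of the design, that is, of the law $P$ of $X$. For a tuple $g=(g_1,\dots,g_d)$, write $m_g=\sum_jg_j(X_j)$.

- The design is **stable** if, for every sequence of bounded measurable tuples with $Em_{g^N}^2\to0$, there are constants $c_j^N$ such that $g_j^N(X_j)-c_j^N\to0$ in probability for each $j$.
- $X_1$ is **tied** to $X_j$ if $P\{X_1=\phi(X_j)\}>0$ for some Borel map $\phi$. It is **untied** if this happens for no $j\ge2$.

Stability is purely qualitative. It is strictly weaker than the usual *angle condition*

$$\sum_j\operatorname{var}g_j(X_j)\le C\,Em_g^2\qquad\text{for all bounded }g. \tag{1.3}$$

Earlier theory uses quantitative conditions. Stone (1985) assumed a joint density bounded away from zero and infinity, as do Jirak, Meister and Rohde (2026) and Ferrere, Gamboa and Loubes (2026). The oracle results of Linton (1997), Mammen, Linton and Nielsen (1999) and Horowitz, Klemelä and Mammen (2006) impose regularity on design densities. Van de Geer and Muro (2014) bound a $\chi^2$-distance from independence.

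The closest work is Wahl (2014). Under an angle condition he obtains the oracle rate, with a variance bound inflated by $(1-\rho_0^2)^{-1}$, where $\rho_0$ is the maximal correlation. Under an additional Hilbert–Schmidt condition he obtains the oracle constant. His bounds concern integrated loss and allow rougher nuisance components than ours, so our results do not contain them.

Under the smoothness and variance assumptions of Condition A, we go further in three directions.

(i) Stability alone gives the oracle rate. If moreover $d=2$, or $X_1$ is untied, or (1.3) holds, the variance (1.2) is replaced by $G(x)v(x)$ for an explicit Green function $G$. This is optimal under Condition B, which requires normal errors, smooth ties and nuisance classes no smoother than that of $f_1$.

(ii) For $d=2$, we show in a standard twice differentiable setting that stability is the weakest condition for the oracle rate that does not depend on the coding of the covariates.

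(iii) For designs with pairwise densities, identifiability among measurable functions implies the oracle property. No bound, continuity or rectangular support is needed.

The results concern a fixed design and almost every contrast $f_1(x)-f_1(x')$. The use of contrasts is essential, as Section 4.3 shows. For $d\ge3$ with ties and without (1.3), we obtain the rate but not the optimal constant.

Several ideas come from elsewhere. The estimate is of minimax linear type [Donoho (1994)], and our treatment of its sampling error is close to Hirshberg and Wager (2021). Lemma 1 is a version of the factorization theorems of Nikishin (1970) and Maurey (1974). For $d=2$ it parallels the theorem of Marrakchi (2018) that strong ergodicity implies a local spectral gap. For finite two-way layouts, the link between variances and electrical networks or graph Laplacians appears in Tjur (1991) and Jochmans and Weidner (2019).

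Section 2 defines the estimate and Section 3 states the main results. Special designs are treated in Section 4. Conditions and proofs are collected in Section 5.

## 2. Estimation procedure

Let $(X^i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $X^i=(X_{1i},\dots,X_{di})$ and $\mathbf X=(X^1,\dots,X^n)$. Put $\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_d$. Here $\mathcal F_1$ is the unit Hölder ball of order $s>p/2$. The other classes are convex and symmetric with finite entropy integrals; Hölder balls of order greater than half the dimension qualify. We assume that $f=(f_1,\dots,f_d)\in L\mathcal F$ for some unknown $L$. The target is

$$\Delta=f_1(x)-f_1(x').$$

Let $h\asymp n^{-1/(2s+p)}$ and $r_n=(nh^p)^{-1/2}\asymp h^s$.

Fix a weight function $\omega$, bounded away from zero and infinity, and put $\omega_i=\omega(X^i)$. Consider the local polynomial smoother of degree $\lceil s\rceil-1$ at $x$, with weights $\omega_iK_0\{(X_{1i}-x)/h\}$. Its equivalent kernel is

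$$K=e_1^T\Big(\int\zeta\zeta^TK_0\Big)^{-1}\zeta K_0,$$

where $\zeta$ is the vector of monomials. Let $w_i$ be the coefficient of the $i$th response in the fit at $x$, minus its coefficient in the fit at $x'$. Put $w=0$ if either fit is singular. Then $\sum_iw_i=0$, and the oracle estimate is

$$\hat\Delta^{\rm or}=\sum_iw_iY_i-\ell(f),\qquad \ell(g)=\sum_iw_i\sum_{j\ge2}g_j(X_{ji}).$$

We estimate the single number $\ell(f)$ directly. For $a\in\mathbb R^n$ put

$$|a|_\omega^2=\sum_ia_i^2/\omega_i,\qquad \beta(a)=\sup_{g\in\mathcal F}\Big|\ell(g)-\sum_ia_im_g(X^i)\Big|.$$

For $\Lambda>0$, let $\hat a$ solve the strictly convex problem

$$D_n^2=\min_a\{|a|_\omega^2+\Lambda^2\beta(a)^2\}. \tag{2.1}$$

Our estimate is

$$\hat\Delta=\sum_i(w_i-\hat a_i)Y_i. \tag{2.2}$$

It uses no knowledge of $P$. For $f\in L\mathcal F$, the definitions give

$$|E(\hat\Delta-\hat\Delta^{\rm or}\mid\mathbf X)|\le LD_n/\Lambda,\qquad \operatorname{var}(\hat\Delta-\hat\Delta^{\rm or}\mid\mathbf X)\le\|\sigma^2\omega\|_\infty D_n^2. \tag{2.3}$$

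Thus $D_n$, a function of the covariates alone, bounds the distance to the oracle in every sample.

## 3. Main results

Put $dQ=\omega\,dP$. Let $q(x)=p_1(x)E\{\omega(X)\mid X_1=x\}$ and $v(x)=\int K^2/q(x)$. For $\omega=\sigma^{-2}$ this is (1.2). Define an operator on tuples by

$$(\Gamma g)_j=E_Q(m_g\mid X_j).$$

We regard $\Gamma$ as a kernel on the disjoint union of the ranges $\mathcal X_j$ of the covariates. From $z\in\mathcal X_j$, it places on each $\mathcal X_l$ the conditional $Q$-law of $X_l$ given $X_j=z$.

Section 5 shows that, for almost every $x\in\mathcal X_1$, the point masses $\Gamma^N(x,\{x\})$, $N\ge0$, are the moments of a probability measure $\nu_x$ on $[0,d]$. Put

$$G(x)=\int t^{-1}\,\nu_x(dt)\in[1,\infty]. \tag{3.1}$$

Then $G=1$ almost everywhere if and only if $X_1$ is untied.

For $d=2$, let $T$ be the transition kernel of the Gibbs sampler of $Q$, which draws $X_2$ given $X_1$ and then a new $X_1$ given $X_2$. In this case

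$$G(x)=\sum_{N\ge0}T^N(x,\{x\}), \tag{3.2}$$

the expected number of visits of the sampler to its starting point.

Write

$$V=v(x)+v(x'),\qquad V_G=G(x)v(x)+G(x')v(x').$$

"Almost every pair" refers to $P_1\otimes P_1$, where $P_j$ is the law of $X_j$. An estimate $\tilde\Delta$ has the *oracle bias* if

$$\sup_{f\in\mathcal F}|E_f(\tilde\Delta-\hat\Delta^{\rm or}\mid\mathbf X)|=o_P(r_n).$$

**THEOREM 1.** *Suppose that Condition A holds and the design is stable. The following statements hold for almost every pair $(x,x')$ and every fixed $\Lambda>0$.*

(i) *$V_G<\infty$ and $D_n=O_P(r_n)$. Hence $\hat\Delta-\Delta=O_P(n^{-s/(2s+p)})$, uniformly over $f\in L\mathcal F$.*

(ii) *Suppose in addition that* (a) *$d=2$, or* (b) *$X_1$ is untied, or* (c) *(1.3) holds. Then*

$$D_n^2\le r_n^2\{V_G-V+o_P(1)\}.$$

*In case* (b), *therefore, $\hat\Delta-\hat\Delta^{\rm or}=o_P(r_n)$.*

(iii) *In the cases of* (ii), *let $\omega=\sigma^{-2}$. There is a constant $C$, not depending on $\Lambda$, such that*

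$$\operatorname{var}(\hat\Delta\mid\mathbf X)\le r_n^2\{V_G+C/\Lambda+o_P(1)\}.$$

*If $\Lambda=\Lambda_n\to\infty$ slowly enough, then $\hat\Delta$ has the oracle bias and conditional variance at most $r_n^2\{V_G+o_P(1)\}$.*

**REMARK 1.** The admissible growth of $\Lambda_n$ may depend on the design and the pair. In the untied case no growth is needed, and $\Lambda=1$ works for all stable designs.

**REMARK 2.** In the untied case it is enough to know positive lower and upper bounds for $\sigma^2$. Set aside the observations whose index is a perfect square. Use them to construct weights $\omega_n$, truncated to the corresponding bounds, such that almost surely $\omega_n\to\sigma^{-2}$ $P$-almost everywhere. For this one can apply to $Y$ and $Y^2$ the regression estimates of Algoet and Györfi (1999), which converge in this sense for every design and every integrable response. Computed from the remaining observations with $\omega_n$, the estimate (2.2) is equivalent to its oracle and has variance $r_n^2\{V+o_P(1)\}$.

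The next result shows that the factor $G$ is unavoidable. It covers nonlinear estimates, and estimates that use $P$.

**THEOREM 2.** *Suppose that Conditions A and B hold and $\omega=\sigma^{-2}$. For almost every pair, every estimate $\tilde\Delta$ with the oracle bias, every $f\in\frac12\mathcal F$ and every $c<V_G$,*

$$P\{\operatorname{var}_f(\tilde\Delta\mid\mathbf X)\ge cr_n^2\}\to1.$$

**REMARK 3.** Condition B restricts the location of the ties. It places no restriction on their probabilities or on the rest of the design. Its part (iii) holds if all $X_j$ have Lebesgue densities on $[0,1]^p$ and the atoms of each law of $X_l$ given $X_j$ lie on countably many graphs of $C^\infty$ maps $\mathbb R^p\to\mathbb R^p$.

We turn to necessity. Stability, ties, maximal correlation and the Hilbert–Schmidt condition are all unchanged by one-to-one transformations of the separate covariates. Let $Z_1,Z_2$ be random vectors, where $Z_1$ has no atoms. A *coding* is a pair

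$$X_1=\tau_1(Z_1)\in[0,1],\qquad X_2=\tau_2(Z_2)\in[0,1]^2,$$

where $\tau_1,\tau_2$ are injective Borel maps and $X_1$ has a density.

**THEOREM 3.** *Let $d=2$, let $\mathcal F_1,\mathcal F_2$ be the unit Hölder balls of order 2, and let the errors be standard normal. Take $\omega=1$ and $h=n^{-1/5}$.*

(i) *If the law of $(Z_1,Z_2)$ is not stable, then for every positive sequence $a_n\to0$ there are a coding and a set of pairs of positive probability on which*

$$\limsup_n\ \inf_{\tilde\Delta}\ \sup_{f\in\mathcal F}P_f(|\tilde\Delta-\Delta|>a_n)\ge\tfrac12 .$$

(ii) *If $Z_1$ is tied to $Z_2$, there are a coding and a set of pairs of positive probability on which the conclusion of Theorem 2 holds for some $c>V$.*

In this setting, Theorems 1 and 3 give two equivalences, both for almost every pair and uniformly over $\mathcal F$:

- The rate $n^{-2/5}$ is attainable under every coding if and only if the design is stable.
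- The oracle bias and variance are attainable under every coding if and only if the design is stable and $Z_1$ is untied.

In particular, if some rate, however slow, is valid under every coding, then so is $n^{-2/5}$.

## 4. Applications to special designs

### 4.1. Designs with densities

Call the design *identified* if, for measurable real-valued $g_j$, the relation $m_g=0$ almost surely forces each $g_j(X_j)$ to be almost surely constant.

For example, suppose that $X$ has a density that is positive almost everywhere on a connected open set and zero elsewhere. By Fubini's theorem the $g_j$ are almost everywhere constant on each open box in this set. Overlapping boxes share their constants, so the design is identified.

**THEOREM 4.** *Under Condition A(i), an identified design is stable in each of the following cases.*

(i) *For all $j\ne l$, the law of $(X_j,X_l)$ is absolutely continuous with respect to $P_j\otimes P_l$. In this case $X_1$ is also untied.*

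(ii) *$d=2$ and, for $\omega=1$ and some $l\ge1$, the measure $P_1(dy)T^l(y,dy')$ is not singular with respect to $P_1\otimes P_1$.*

The condition in (ii) holds with $l=1$ whenever $P$ is not singular with respect to $P_1\otimes P_2$.

**COROLLARY 1.** *Under Condition A, suppose that the design is identified and has pairwise densities as in Theorem 4(i). Then, for almost every pair and every fixed $\Lambda$, we have $\hat\Delta-\hat\Delta^{\rm or}=o_P(r_n)$ uniformly over $L\mathcal F$.*

To compare with Fan, Härdle and Mammen (1998), take $s=2$, $p\le3$, a symmetric $K_0$ and $\omega=\sigma^{-2}$. Suppose that $f_1\in C^2$ and that the errors have bounded conditional moments of some order above 2. Taylor's formula and Lyapounov's theorem, applied to the oracle using (5.3), give

$$\sqrt{nh^p}\,\{\hat\Delta-\Delta-b(x)+b(x')\}\to N\{0,v(x)+v(x')\},$$

where $b(x)=\frac12h^2\operatorname{tr}\{f_1''(x)\int tt^TK(t)\,dt\}$. These are their bias and their minimal variance, now under every identified design with pairwise densities.

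### 4.2. Covariates with exact ties

Let $\sigma=1$ and $0<\rho<1$. Suppose that with probability $\rho$ all $d$ covariates equal one uniform variable, and that otherwise they are independent and uniform. Then

$$G=(R^{-1})_{11},\qquad R=(1-\rho)I+\rho\mathbf 1\mathbf 1^T.$$

This is the variance inflation factor of linear regression.

In general, correlations do not determine $G$. Let $d=2$, let $X_1$ be uniform, and let $1,\theta_1,\dots,\theta_M$ be rationally independent. With probability $\rho$, obtain $X_2$ by adding to $X_1$, modulo 1, a uniformly chosen element of $\{0,\theta_1,\dots,\theta_M\}$. Otherwise draw $X_2$ independently and uniformly. Formula (3.2) gives

$$G=E\frac1{1-\rho^2|\chi|^2},\qquad \chi=\frac{1+U_1+\cdots+U_M}{M+1},$$

where the $U_l$ are independent and uniform on the unit circle.

The maximal correlation is $\rho$ for every $M$. Yet $G=(1-\rho^2)^{-1}$ for $M=0$ and $G=(1-\rho^2)^{-1/2}$ for $M=1$. As $\rho\uparrow1$, $G$ diverges logarithmically for $M=2$ and stays bounded for $M\ge3$, because $1-|\chi|^2$ has a single, quadratic zero. The loss of efficiency thus follows Pólya's distinction between recurrent and transient walks. All these designs satisfy (1.3) and the condition of Remark 3.

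### 4.3. The level of a component

Let $I_N=[4^{-N},2\cdot4^{-N}]$ and $0<\delta_N<1$. Consider the identified design

$$P=\sum_{N\ge1}2^{-N}\{(1-\delta_N)\operatorname{Unif}(I_N\times I_N)+\delta_N\operatorname{Unif}(I_N\times I_1)\},$$

with Hölder balls as classes. Corollary 1 applies.

Let $\alpha_N$ be smooth, equal to 1 on $I_N$ and to 0 on the other intervals. Choose $\epsilon_N>0$ so that $\epsilon_N(\alpha_N,-\alpha_N)\in\mathcal F$. The regression function of this tuple vanishes except with probability at most $\delta_N$. However, the tuple changes $f_1(x)-Ef_1(X_1)$ by $2^{-N}\epsilon_N$ on all the other intervals.

Since $\delta_N$ may decrease arbitrarily fast, no rate can be guaranteed for the centered component. Condition (1.3) fails as well. The contrasts are nevertheless estimated with full oracle efficiency.

## 5. Conditions and proofs

**CONDITION A.**

(i) Each $\mathcal X_j$ is a Borel subset of a Euclidean space, $\mathcal X_1=[0,1]^p$, and $X_1$ has a Lebesgue density.

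(ii) $\mathcal F_1$ is the unit ball of the Hölder space of order $s>p/2$, whose members have derivatives of order $\lceil s\rceil-1$ that are Hölder continuous with exponent $s+1-\lceil s\rceil$. For $j\ge2$, $\mathcal F_j$ is a nonempty, convex, symmetric, uniformly bounded class of Borel functions whose covering numbers satisfy
$$\int_0^1\{\log \mathcal N(\epsilon,\mathcal F_j,\|\cdot\|_\infty)\}^{1/2}d\epsilon<\infty.$$

(iii) $\sigma^2$ and $\omega$ are Borel functions bounded away from zero and infinity.

(iv) $K_0$ is a $C^\infty$ probability density supported in the unit ball, and $h\asymp n^{-1/(2s+p)}$.

**CONDITION B.**

(i) Given $X$, the response is normal.

(ii) For $j\ge2$, $\mathcal X_j=[0,1]^{p_j}$ and $\mathcal F_j$ contains a ball of the Hölder space of order $s$.

(iii) For each $N$ and $j$ there are countably many $C^\infty$ maps $\phi_l$ into $\mathbb R^p$, defined on the Euclidean space containing $\mathcal X_j$, such that for $P_j$-almost every $z$ all atoms of $\Gamma^N(z,\cdot)$ in $\mathcal X_1$ are among the points $\phi_l(z)$.

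Norms and inner products are those of $L_2(Q)$ or, for tuples, of $\bigoplus_jL_2(Q_j)$, where $Q_j$ are the marginals of $Q$. We have $\langle g,\Gamma g'\rangle=\langle m_g,m_{g'}\rangle$, so $0\le\Gamma\le d$. Put $Q_n=n^{-1}\sum_i\omega_i\delta_{X^i}$ and $K_h=h^{-p}K(\cdot/h)$, and define

$$k=\frac{K_h(\cdot-x)}{q(x)}-\frac{K_h(\cdot-x')}{q(x')},\qquad \mathbf k=(k,0,\dots,0).$$

We take $x,x'$ to be distinct interior Lebesgue points of $q$ at which $q>0$. Only countably many further null sets are discarded below. Constants may depend on the design and the pair.

We use the minimax theorem of Ky Fan (1953) in the following form. For a function affine in each argument on a product of two convex sets, $\min\sup=\sup\min$ if the first set is compact and the function is continuous in the first argument.

**LEMMA 1.** *Suppose the design is stable. There are Borel sets $A_{j1}\subset A_{j2}\subset\cdots$ with $P_j(A_{jl})\to1$, and a linear map $g\mapsto\bar g$, such that for all bounded tuples*

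$$m_{\bar g}=m_g,\qquad \|\bar g_j1_{A_{jl}}\|\le C_l\|m_g\|. \tag{5.1}$$

*Each $\bar g_j-g_j$ is a constant of absolute value at most $C\|g\|$. Under (1.3) one can take $A_{jl}=\mathcal X_j$.*

**PROOF.** Fix $j$ and a small $\epsilon>0$. Put $\mu=P_j\otimes P_j$ and $\partial g(y,y')=g_j(y)-g_j(y')$. There is an $M$ such that

$$\mu(|\partial g|>M)\le\epsilon\qquad\text{whenever }\|m_g\|\le1.$$

Otherwise counterexamples for $M=1,2,\dots$, each divided by $M$, would contradict stability.

Let $\mathcal K$ be the convex set of finite sums $F=\sum_i(\partial g^i)^2$ with $\sum_i\|m_{g^i}\|^2\le1/4$. For such a sum put $g=\sum_i\xi_ig^i$, with independent standard normal $\xi_i$. Then $\|m_g\|\le1$ with probability at least $3/4$. At a point where $F>4M^2$, we have $|\partial g|>M$ with probability above $1/2$. Both events occur with probability at least $1/4$, so Fubini's theorem gives $\mu(F>4M^2)\le4\epsilon$.

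The functions $0\le W\le1$ with $\int W\,d\mu\ge1-4\epsilon$ form a weakly compact convex subset of $L_2(\mu)$. For each $F\in\mathcal K$, one of them satisfies $\int WF\,d\mu\le4M^2$. By the minimax theorem, a single $W$ does so for all $F$. Hence the set $E=\{W\ge1/2\}$ has $\mu(E)\ge1-8\epsilon$, and

$$\int_E(\partial g)^2d\mu\le32M^2\|m_g\|^2.$$

Let $A$ be the set of $y$ whose section $E_y$ has probability at least $3/4$. Then $P_j(A)\ge1-32\epsilon$. For $y,y'\in A$, compare $g_j(y)$ and $g_j(y')$ through the points of $E_y\cap E_{y'}$, a set of probability at least $1/2$. This yields

$$\int_{A\times A}(\partial g)^2d\mu\le8\int_E(\partial g)^2d\mu.$$

Therefore $\inf_c\|(g_j-c)1_A\|\le C\|m_g\|$.

This inequality passes to subsets of $A$. Take a summable sequence of values of $\epsilon$ and intersect the tails of the resulting sequence of sets. We obtain increasing sets $A_{jl}$, and may assume that $P_j(A_{j1})>1-1/(2d)$.

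Let $c_j$ be the mean of $g_j$ on $A_{j1}$. Then $\|(g_j-c_j)1_{A_{jl}}\|\le C_l\|m_g\|$. Restricting to the event that $X_j\in A_{j1}$ for all $j$ gives $|\sum_jc_j|\le C\|m_g\|$. Put $\bar g_j=g_j-c_j$ for $j<d$ and $\bar g_d=g_d+\sum_{j<d}c_j$. Under (1.3), this last step applies with $A_{jl}=\mathcal X_j$. □

**LEMMA 2.** *Let $M$ be a finite measure on $\mathbb R^p\times\mathbb R^p$. Let $\mu$ be the Lebesgue density of the absolutely continuous part of $E\mapsto M\{(y,y):y\in E\}$. For Lebesgue almost every $x$ and $(x,x')$, respectively,*

$$h^p\!\int K_h(y-x)K_h(y'-x)\,dM\to\mu(x)\!\int K^2,\qquad h^p\!\int K_h(y-x)K_h(y'-x')\,dM\to0 .$$

*The same holds with $|K|$ in place of $K$.*

**PROOF.** By Lebesgue's differentiation theorem, the diagonal contributes the stated first limit. Put

$$M_\delta(E)=M\{y\in E,\ 0<|y-y'|\le\delta\}.$$

For $2h\le\delta$, the remaining contribution is at most $Ch^{-p}M_\delta\{|y-x|\le h\}$. The total mass of $M_\delta$ decreases to zero with $\delta$. Its derivative therefore decreases to zero almost everywhere along $\delta=1/N$. This proves the first limit.

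For the second, $M$ has a finite derivative at almost every $(x,x')$. The product of the two balls then has mass $O(h^{2p})$. □

**PROPERTIES OF $G$.** Apply Lemma 2 to $Q_1(dy)\Gamma^N(y,dy')$, restricted to $\mathcal X_1\times\mathcal X_1$. Consider the spectral measure of $\Gamma$ at the normalized vector $(K_h(\cdot-x),0,\dots,0)$. Its $N$th moment tends to $\Gamma^N(x,\{x\})$. These measures live on $[0,d]$, so they converge weakly, which proves the existence of $\nu_x$. Moreover, for every polynomial $\pi$,

$$h^p\langle\mathbf k,\pi(\Gamma)\mathbf k\rangle\to v(x)\int\pi\,d\nu_x+v(x')\int\pi\,d\nu_{x'}. \tag{5.2}$$

The measure $\nu_x$ has mean 1 and variance $\sum_{j\ge2}T_j(x,\{x\})$, where $T_j$ is the Gibbs kernel of $(X_1,X_j)$. The measure $Q_1(dy)T_j(y,dy')$ describes two copies of $X_1$ that are independent given $X_j$. It charges the diagonal exactly when the conditional law of $X_1$ has atoms with positive probability. By measurable selection of an atom, this is equivalent to a tie. Jensen's inequality now gives $G\ge1$, with equality almost everywhere exactly in the untied case.

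Put $\pi_J(t)=d^{-1}\sum_{N<J}(1-t/d)^N$. On $[0,d]$,

$$0\le\pi_J\uparrow1/t,\qquad t\pi_J(t)=1-(1-t/d)^J\le1.$$

For $d=2$, write $\Gamma=I+H$. Odd powers of $H$ have no mass at the starting point, and $H^{2l}=T^l$ on $\mathcal X_1$. Expanding $(I-\Gamma/2)^N=2^{-N}(I-H)^N$ and using $\frac12\sum_N2^{-N}\binom N{2l}=1$ proves (3.2).

**TWO ELEMENTARY FACTS.** Let $U$ be the union of the balls of radius $h$ about $x$ and $x'$. It contains $O_P(r_n^{-2})$ of the $X_{1i}$. The normalized local Gram matrix at $x$ has mean tending to $q(x)\int\zeta\zeta^TK_0$, and its entries have variance $O(r_n^2)$. The same holds at $x'$. Hence

$$w_i=n^{-1}\omega_ik(X_{1i})+e_i,\qquad |e|=o_P(r_n),\qquad e_i=0\text{ if }X_{1i}\notin U, \tag{5.3}$$

where $|e|$ is the Euclidean norm. In particular, $\sum_i|e_i|=o_P(1)$.

Next, let $\psi_n,\psi_n'$ be deterministic with supremum norms $O(h^{-p})$, and let $\|\psi_n\|=O(h^{-p/2})$. Then

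$$h^p(Q_n-Q)(\psi_n\psi_n')=o_P(1), \tag{5.4}$$

since the left side has variance $O(r_n^2)$.

**PASSAGE TO THE SAMPLE.** For a stable design, fix $A=A_{1l_0}$ such that $x,x'\in A$ are Lebesgue points of $q1_A$. This is possible for almost every pair. Put $k_A=k1_A$. Then $\|k-k_A\|=o(h^{-p/2})$, so (5.3) also holds with $k_A$ in place of $k$.

For a possibly random function $t$ on $\mathcal F$, put

$$[t]=\sup_{g\in\mathcal F}\frac{|t(g)|}{r_n(1+|m_g|_n)},\qquad |m|_n^2=\sum_i\omega_im(X^i)^2 .$$

Call $t$ *negligible* if $[t]=o_P(1)$. The suprema below are measurable because $\mathcal F$ is separable in the supremum norm.

**LEMMA 3.** *Suppose that Condition A holds and the design is stable.*

(a) *If $t$ is deterministic and linear, and $|t(g)|\le\epsilon h^{-p/2}\|m_g\|$ for all bounded $g$, then $E[t]\le C\epsilon$.*

(b) *If $\psi_n$ is deterministic and $\|\psi_n\|=O(h^{-p/2})$, then $(Q_n-Q)(\psi_n\bar g_j)$ is negligible for each $j$.*

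(c) *For $e$ as in (5.3), $\sum_ie_i(m_g-\bar g_1)(X^i)$ is negligible.*

(d) *If $\ell(g)=\sum_ia_im_g(X^i)+t(g)$, then $D_n\le|a|_\omega+(1+\Lambda)r_n[t]$.*

**PROOF.** Let $\mathcal G$ be a class that contains zero, is separable in the supremum norm and has radius $\delta$ in $L_\infty(P)$. Symmetrization and Dudley's inequality [van der Vaart and Wellner (1996), Sections 2.2 and 2.3] give

$$E\sup_{u\in\mathcal G}|(Q_n-Q)(\psi u)|\le\frac{C\|\psi\|}{\sqrt n}\int_0^\delta\{1+\log \mathcal N(\epsilon,\mathcal G,L_\infty(P))\}^{1/2}d\epsilon. \tag{5.5}$$

The classes $\{m_g:g\in\mathcal F\}$ and $\{\bar g_j:g\in\mathcal F\}$ have finite entropy integrals. Note also that $n^{-1/2}=h^{p/2}r_n$.

(a) By the Riesz theorem, $t(g)=\langle\psi,m_g\rangle$ with $\|\psi\|\le\epsilon h^{-p/2}$. Now

$$|t(g)|\le(Q_n\psi^2)^{1/2}n^{-1/2}|m_g|_n+|(Q_n-Q)(\psi m_g)|,$$

and (5.5) applies.

(b) Let $Z_n(\delta)$ be the supremum of $r_n^{-1}|(Q_n-Q)(\psi_n\bar g_j)|$ over $g\in\mathcal F$ with $\|\bar g_j\|_{L_\infty(P)}\le\delta$. By (5.5), $EZ_n(\infty)\le C$ and $\sup_nEZ_n(\delta)\to0$ as $\delta\to0$.

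If $\|m_g\|\to0$ along a sequence in $\mathcal F$, then (5.1) gives $\bar g_j\to0$ in probability. Total boundedness improves this to convergence in $L_\infty(P)$. It also gives $\sup_{\mathcal F}|(Q_n-Q)m_g^2|\to0$ in probability.

Thus, for fixed $M$ and $\delta$, with probability tending to one every $g\in\mathcal F$ with $|m_g|_n\le M$ has $\|\bar g_j\|_{L_\infty(P)}\le\delta$. On this event,

$$[(Q_n-Q)(\psi_n\bar g_j)]\le Z_n(\delta)+Z_n(\infty)/M.$$

Let $\delta\to0$ and $M\to\infty$.

(c) Put

$$\xi(g)=h^{-p}\int_{A\cap\{|y-x|\le h\}}\zeta\Big(\frac{y-x}h\Big)\bar g_1(y)q(y)\,dy .$$

By (5.1), $|\xi(g)|\le Ch^{-p/2}\|m_g\|$. Applying (a) to each coordinate gives $[\,|\xi|\,]=O_P(1)$.

On the ball, Taylor's formula gives $\bar g_1(y)=\theta^T\zeta\{(y-x)/h\}+O(h^s)$, uniformly over $\mathcal F$. Hence $\xi(g)=M_h\theta+O(h^s)$, where $M_h$ tends to the invertible matrix $q(x)\int_{|t|\le1}\zeta\zeta^T$. So $|\bar g_1|\le C\{|\xi(g)|+h^s\}$ on the ball. Arguing likewise at $x'$, we get $[\sup_U|\bar g_1|]=O_P(1)$.

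The sum in (c) is at most $C|e|\,|m_g|_n+\sum_i|e_i|\sup_U|\bar g_1|$, which is negligible.

(d) Put $\kappa=r_n[t]$. For each $g\in\mathcal F$,

$$\min_{|b|_\omega\le\kappa}\Big\{t(g)-\sum_ib_im_g(X^i)\Big\}=t(g)-\kappa|m_g|_n\le\kappa.$$

By the minimax theorem, one $b$ achieves this bound for all $g$. By symmetry of $\mathcal F$, $\beta(a+b)\le\kappa$. Insert $a+b$ in (2.1). □

**PROOF OF THEOREM 1.**

*Step 1: finiteness.* Put $u^J=\pi_J(\Gamma)\mathbf k$, and let $V_J$ be the right side of (5.2) for $\pi=\pi_J$. Then $V_J\uparrow V_G$. Since $t\pi_J^2\le\pi_J$,

$$h^p\langle k,u_1^J\rangle\to V_J,\qquad \limsup_n h^p\|m_{u^J}\|^2\le V_J. \tag{5.6}$$

This does not use stability. We have $\|u^J\|=O(h^{-p/2})$ and $\langle|k|,1\rangle=O(1)$, so also $h^p\langle k_A,\bar u_1^J\rangle\to V_J$. By (5.1), $V_J\le C_{l_0}(VV_J)^{1/2}$. Hence $V_G\le C_{l_0}^2V$.

*Step 2: reduction to a weight function.* Suppose that $\varphi=\varphi_n$ is deterministic, with $\|\varphi\|_\infty=O(h^{-p})$ and $\|\varphi\|=O(h^{-p/2})$. Suppose that, for large $n$ and all bounded $g$,

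$$t_0(g):=\langle k_A,\bar g_1\rangle-\langle\varphi,m_g\rangle\quad\text{satisfies}\quad|t_0(g)|\le\epsilon h^{-p/2}\|m_g\|. \tag{5.7}$$

Since $\sum_iw_i=0$, we have $\ell(g)=\sum_iw_i(m_g-\bar g_1)(X^i)$. By (5.3) and Lemma 3(b) and (c),

$$\ell(g)=Q_n\{(k_A-\varphi)m_g\}-t_0(g)+\text{a negligible term}.$$

Use Lemma 3(d) with $a_i=n^{-1}\omega_i(k_A-\varphi)(X^i)$. Together with (5.4) and Lemma 3(a), it gives

$$D_n/r_n\le h^{p/2}\|k_A-\varphi\|+(1+\Lambda)[t_0]+o_P(1),\qquad E[t_0]\le C\epsilon. \tag{5.8}$$

By (5.1), the choice $\varphi=0$ satisfies (5.7) for some finite $\epsilon$. Thus $D_n=O_P(r_n)$. The oracle has conditional bias and standard deviation $O_P(r_n)$, so (2.3) proves (i).

Applied to $g=(k_A,0,\dots,0)$, (5.7) gives $\liminf h^p\langle\varphi,k_A\rangle\ge V-\epsilon\sqrt V$. If also

$$\limsup_n h^p\|\varphi\|^2\le V_G, \tag{5.9}$$

then $\limsup h^p\|k_A-\varphi\|^2\le V_G-V+2\epsilon\sqrt V$. By (5.8), part (ii) follows once we construct, for each $\epsilon>0$, a function $\varphi=O(h^{-p})$ that satisfies (5.7) and (5.9).

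*Step 3: two components.* We kill the Gibbs sampler at a small rate on $A$. For $\lambda\in\{1,\frac12,\frac13,\dots\}$, put $b=(1+\lambda1_A)^{-1}$ and define the positive kernel

$$R=\sum_{N\ge0}(bT)^Nb1_A,$$

where $b$ and $1_A$ act by multiplication. As $\lambda b1_A=1-bT1$, the series for $\lambda R1$ telescopes, and $R1\le1/\lambda$. Thus $u=Rk$ is $O(h^{-p})$. It solves $(I-T)u+\lambda1_Au=k_A$.

Put $\varphi=u(X_1)-E_Q\{u(X_1)\mid X_2\}$. Then $\|\varphi\|^2=\langle u,(I-T)u\rangle$, and so

$$\|\varphi\|^2+\lambda\|u1_A\|^2=\langle k_A,u\rangle .$$

By (3.2), $R(y,\{y\})\le G(y)$. Lemma 2, applied to $1_A(y)Q_1(dy)R(y,dy')$, gives $\limsup h^p\langle k_A,u\rangle\le V_G$. This proves (5.9).

Since $\varphi$ is orthogonal to all functions of $X_2$, we have $t_0(g)=\lambda\langle u1_A,\bar g_1\rangle$. Hence

$$|t_0(g)|\le C_{l_0}\{\lambda\langle k_A,u\rangle\}^{1/2}\|m_g\|.$$

This is (5.7) for small $\lambda$.

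*Step 4: no ties.* Let $W_l$ be the indicator that $X_j\in A_{jl}$ for all $j\ge2$, and put $\varphi=k_AW_l$. Then (5.9) holds. By (5.1),

$$|t_0(g)|\le\Big\{C_{l_0}\|k(1-W_l)\|+C_l\sum_{j\ge2}\big\|E_Q(|k|\mid X_j)\big\|\Big\}\|m_g\|.$$

The functions $\eta_l=E_Q(1-W_l\mid X_1)$ decrease to zero almost everywhere, and

$$h^p\|k(1-W_l)\|^2\to v(x)\eta_l(x)+v(x')\eta_l(x').$$

Choose $l$ to make the first term small. Next, $\|E_Q(|k|\mid X_j)\|^2=\langle|k|,T_j|k|\rangle$. This is $o(h^{-p})$ by Lemma 2, because there are no ties. So (5.7) holds.

*Step 5: the angle condition.* Take $A_{jl}=\mathcal X_j$ and $\varphi=m_{u^J}$. This function is $O(h^{-p})$, since $\Gamma$ has total mass $d$. Relation (5.6) gives (5.9). Moreover,

$$t_0(g)=\langle(I-\Gamma/d)^J\mathbf k,\bar g\rangle,\qquad\|\bar g\|\le C\|m_g\|.$$

By (5.2), $h^p\|(I-\Gamma/d)^J\mathbf k\|^2$ tends to the integral of $(1-t/d)^{2J}$ against $v(x)\nu_x+v(x')\nu_{x'}$. By Step 1 this measure has no atom at zero. Thus (5.7) holds for large $J$, and (ii) is proved.

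*Step 6: the variance.* For $\omega=\sigma^{-2}$, the conditional variance is $|w-\hat a|_\omega^2$. By (5.3) and (5.4), $|w|_\omega^2=r_n^2\{V+o_P(1)\}$ and

$$\sum_iw_i\hat a_i/\omega_i=n^{-1}\sum_i\hat a_ik(X_{1i})+o_P(r_n^2).$$

We have $\mathbf k\in Ch^{-p-s}\mathcal F$ and $\ell(\mathbf k)=0$. The first term on the right is therefore bounded in absolute value by

$$Cn^{-1}h^{-p-s}\beta(\hat a)\le Cr_nD_n/\Lambda.$$

Since $|\hat a|_\omega\le D_n$, part (ii) gives the variance bound. The statement for $\Lambda_n$ follows from (2.3) by a diagonal argument. □

**PROOF OF REMARK 2.** Condition on the observations set aside, and put $\omega=\sigma^{-2}$. The functions $E\{\sup_{n\ge N}(\omega_n-\omega)^2\mid X_1\}$ decrease to zero almost everywhere. Lebesgue differentiation of these functions shows that (5.3) holds for the oracle weights built from $\omega_n$.

Steps 2 and 4 use those weights only through (5.3) and $\sum_iw_i=0$. Replacing $\omega$ by $\omega_n$ in (2.1) changes $D_n$ by a bounded factor. Hence $D_n=o_P(r_n)$, and (5.3) gives the variance. Fubini's theorem removes the conditioning. □

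**LEMMA 4.** *Assume Conditions A and B(i), with $\omega=\sigma^{-2}$. Let $u=u_n\in Ch^{-p-s}\mathcal F$ be deterministic tuples with coordinates $O(h^{-p})$, such that*

$$\liminf h^p\langle k,u_1\rangle\ge\alpha_1>0,\qquad\limsup h^p\|m_u\|^2\le\alpha_2,\qquad0<\alpha_2<\infty.$$

*Then the conclusion of Theorem 2 holds for every $c<\alpha_1^2/\alpha_2$.*

**PROOF.** We use the argument of Chapman and Robbins (1951). For a small fixed $\theta>0$, the tuple $f^+=f+\theta r_nh^pu$ lies in $\mathcal F$. Given $\mathbf X$, the $\chi^2$-divergence between the two laws of the responses is $\exp(\theta^2h^pQ_nm_u^2)-1$. By (5.4), this is at most $\exp(\theta^2\alpha_2)-1+o_P(1)$.

By (5.3) and (5.4), the two conditional means of the oracle differ by at least $\theta r_n\{\alpha_1-o_P(1)\}$. The same is true of $\tilde\Delta$, which has the oracle bias. The Cauchy–Schwarz inequality gives

$$\operatorname{var}_f(\tilde\Delta\mid\mathbf X)\ge r_n^2\Big\{\frac{\theta^2\alpha_1^2}{\exp(\theta^2\alpha_2)-1}-o_P(1)\Big\}.$$

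Let $\theta\to0$. □

**PROOF OF THEOREM 2.** By (5.6) and Lemma 4, it suffices to approximate $u^J$ in norm, within $\epsilon h^{-p/2}$, by tuples in $Ch^{-p-s}\mathcal F$ with coordinates $O(h^{-p})$. We can then let $\epsilon\to0$ and $J\to\infty$.

The $j$th coordinate of $u^J$ is a finite linear combination of functions $Sk$, where $S$ is the block of some $\Gamma^N$ leading from $\mathcal X_j$ to $\mathcal X_1$. By Condition B(iii),

$$S(z,\cdot)=\sum_l\gamma_l(z)\delta_{\phi_l(z)}+S_0(z,\cdot),$$

where $\gamma_l\ge0$, $\sum_l\gamma_l\le d^N$, and $S_0(z,\cdot)$ has no atoms. The measure $\int S_0(z,\cdot)\otimes S_0(z,\cdot)\,Q_j(dz)$ does not charge the diagonal. So $\|S_0k\|=o(h^{-p/2})$ by Lemma 2.

For each $i$, choose $C^\infty$ functions $\gamma_{il}$, only finitely many of them nonzero, such that $\tau_i=\sum_l|\gamma_l-\gamma_{il}|$ satisfies $\|\tau_i\|^2\le2^{-i}$. By the Cauchy–Schwarz inequality,

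$$\Big\|\sum_l(\gamma_l-\gamma_{il})\,k\circ\phi_l\Big\|^2\le\int k^2d\mu_i,$$

where

$$\mu_i(E)=\int\tau_i\sum_l|\gamma_l-\gamma_{il}|\,1_E(\phi_l)\,dQ_j .$$

The mass of $\mu_i$ is at most $2^{-i}$. Its derivative therefore tends to zero almost everywhere as $i\to\infty$. Hence $\lim_i\limsup_nh^p\int k^2d\mu_i=0$ for almost every pair.

For fixed $i$, the derivatives of order $a$ of $\sum_l\gamma_{il}\,k\circ\phi_l$ are $O(h^{-p-a})$. This function thus has supremum norm $O(h^{-p})$ and Hölder norm $O(h^{-p-s})$. Condition B(ii) completes the proof. □

**PROOF OF REMARK 3.** We use induction on $N$. The measure $\sum_jQ_j$ is invariant under $\Gamma/d$. So, from almost every starting point, no power of $\Gamma$ charges a given null set.

Suppose that the maps $\phi_l$ carry the atoms of $\Gamma^N$ in $\mathcal X_1$. By Sard's theorem their critical values form a null set. Any other value $y$ has only countably many preimages under these maps. Thus, for almost every $z$, $\Gamma^{N+1}(z,\{y\})>0$ forces one of these preimages to be an atom of $\Gamma(z,\cdot)$. The atoms of $\Gamma^{N+1}$ are therefore carried by countably many compositions of smooth maps. □

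**PROOF OF THEOREM 3.** (i) Instability gives tuples $g^N$ and a number $\eta>0$ such that $Em_{g^N}^2\to0$, $g_1^N(Z_1)$ has median zero and $P\{g_1^N(Z_1)>\eta\}\ge\eta$. Here we have shifted by constants, passed to a subsequence and changed signs if necessary.

Averaged over $t\in(0,\eta)$, the probability that the events $\{g_1^N>t\}$ and $\{-g_2^N>t\}$ differ is at most $E|m_{g^N}|/\eta$. So there are Borel sets $A_N,B_N$ with

$$\eta\le P(Z_1\in A_N)\le\tfrac12,\qquad\delta_N=P\{1_{A_N}(Z_1)\ne1_{B_N}(Z_2)\}\to0. \tag{5.10}$$

Put $M_N=C_0\,81^N$, with a large absolute constant $C_0$. Choose $n_N\uparrow\infty$ such that $a_{n_N}<1/(2M_N)$. Then thin and relabel the sequence of sets so that $n_N\delta_N\to0$.

Let $E_{2N}=A_N$, and let the sets $E_{2N-1}$ be a countable Borel family that separates points. The map

$$\xi(z)=\sum_l2\cdot3^{-l}1_{E_l}(z)$$

is injective. The distribution function $F$ of $\xi(Z_1)$ is therefore continuous. Put $\tau_1=(\xi+F\circ\xi)/2$. The increments of $F$ are at most twice those of $t\mapsto\{t+F(t)\}/2$, so $\tau_1(Z_1)$ has a density bounded by 2. Construct $\xi'$ from the sets $B_N$ in the same way, and put $\tau_2=(\xi',0)$.

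The images of $A_N$ and of its complement are at distance at least $9^{-N}/2$. The same holds for $B_N$. Mollification gives functions $\alpha_N,\alpha_N'$, of Hölder norm at most $M_N$, with

$$\alpha_N\circ\tau_1=1_{A_N},\qquad\alpha_N'\circ\tau_2=1_{B_N}.$$

Samples of size $n_N$ under $f=0$ and under $f=(\alpha_N,-\alpha_N')/M_N$ are within $n_N\delta_N$ in total variation. If $A_N$ separates the pair, the two contrasts differ by $1/M_N$. The minimax error probability is then at least $(1-n_N\delta_N)/2$.

Each $A_N$ separates a set of pairs of probability at least $\eta$. The pairs separated infinitely often therefore also have probability at least $\eta$.

(ii) Take $\tau_1$ and $\xi'$ as above, built from separating families only. Since there is a tie, there are a Borel map $\phi$ into $[0,1]$, a number $c_0\in(0,1)$ and a set $B$ of positive probability such that

$$P\{X_1=\phi(z)\mid Z_2=z\}\ge c_0\qquad\text{for }z\in B.$$

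Redefine $\phi=0$ outside $B$, and put $\tau_2=(\phi,\xi')$. Consider the tuple with $u_1=k$ and $u_2(t_1,t_2)=-c_0k(t_1)$.

By Lemma 2, the quantities

$$hE[k(X_1)k\{\phi(Z_2)\}]\qquad\text{and}\qquad hE[k(X_1)^21\{X_1=\phi(Z_2)\}]$$

have a common limit $\kappa\le V$. It is positive on a set of pairs of positive probability. For small $h$ we have $k(0)=0$, so the second quantity is at least $c_0hE[k\{\phi(Z_2)\}^2]$. Expanding the square gives $\limsup h\|m_u\|^2\le V-c_0\kappa$. Lemma 4 yields the bound $V^2/(V-c_0\kappa)>V$. □

**PROOF OF THEOREM 4.** We may take $\omega=1$.

(i) The set $\{x_1=\phi(x_j)\}$ is null for $P_1\otimes P_j$, so $X_1$ is untied.

Let $\rho_{jl}$ be the pairwise densities, and let $E_N$ be the event that all $\rho_{jl}(X_j,X_l)\le N$. Start with $F=E_N$ and run through $j=1,\dots,d$ cyclically, infinitely often. At each step, delete from $F$ the points where $P(F\mid X_j)<1/N$.

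After such a deletion, the conditional probability at that value of $X_j$ remains zero. So the steps belonging to one $j$ delete probability at most $1/N$ in total. The limit set $F$ has probability at least $P(E_N)-d/N$, and each $P(F\mid X_j)$ takes values in $\{0\}\cup[1/N,1]$.

Let $F_N\subset E_N$ be the union of the limit sets for the levels $1,\dots,N$. It has the same two properties. The sets $B_{jN}=\{P(F_N\mid X_j)>0\}$ increase with $N$, and their probabilities tend to one.

On $\bigoplus_jL_2(B_{jN},P_j)$, consider the operator of the quadratic form $E(m_g^21_{F_N})$. Its diagonal blocks are multiplications by functions with values in $[1/N,1]$. Its other blocks are integral operators with kernels bounded by $N$, and hence compact. Its null space $\mathcal Z_N$ is therefore finite-dimensional, and

$$\operatorname{dist}(g,\mathcal Z_N)^2\le C_NE(m_g^21_{F_N}). \tag{5.11}$$

For $M\ge N$, restriction maps $\mathcal Z_M$ into $\mathcal Z_N$. The images decrease with $M$, so for large $M$ they equal a fixed space $\mathcal Z_N^*$. Restriction maps $\mathcal Z_{N+1}^*$ onto $\mathcal Z_N^*$. Every element of $\mathcal Z_N^*$ thus extends, one level at a time, to a measurable tuple with $m_g=0$ almost surely. By identification, its coordinates are constant.

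Apply (5.11) at such a large level $M$, and restrict to level $N$. This gives

$$\inf_c\|(g_j-c)1_{B_{jN}}\|\le C_N'\|m_g\|$$

for every $N$ and every bounded $g$. Hence $\|m_g\|\to0$ forces $g_j(X_j)$ minus its median to tend to zero in probability.

(ii) Suppose the design is not stable, and take sets as in (5.10). Then $\langle1_{A_N},(I-T)1_{A_N}\rangle\le\delta_N$, so $\|(I-T)1_{A_N}\|\to0$. A subsequence of $1_{A_N}$ converges weakly to a function $a$ with $Ta=a$. It follows that $a(X_1)=E\{a(X_1)\mid X_2\}$. By identification, $a$ is a constant in $[\eta,1/2]$.

Let $\rho$ be the density of the absolutely continuous part of $P_1(dy)T^l(y,dy')$. Approximating $\rho$ in $L_1$ by finite sums of products, we find

$$\langle1-1_{A_N},T^l1_{A_N}\rangle\ge\int\rho(y,y')\{1-1_{A_N}(y)\}1_{A_N}(y')\,d(P_1\otimes P_1)\to a(1-a)\int\rho\,d(P_1\otimes P_1)>0 .$$

The left side tends to zero, which is a contradiction. □

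Corollary 1 follows from Theorem 4(i), Theorem 1(ii) and (2.3).
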